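# A Linear Estimate for Feed-Forward Steering in Transformer Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the theorem of Maranzatto, Akkoc and Ulukus that one feed-forward neuron can steer all tokens of a transformer arbitrarily close to a prescribed point, whatever the attention matrices. With the activation $\sigma(s)=1/(1+s)$, the squared distance from each token to the target obeys a scalar linear equation in which self-attention is a bounded forcing term. One integration then gives global existence, arrival near the target and confinement there, with a time bound independent of the initial tokens. The converse follows from a one-line estimate in every dimension $d\ge2$.

## 1 Introduction

When depth is treated as time, the tokens in a transformer (Vaswani et al., 2017) form an interacting particle system on a sphere (Geshkovski et al., 2025). Much of the theory of this system concerns clustering under self-attention alone. This paper concerns the ability of the feed-forward layer to decide where the tokens gather.

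We use the feed-forward self-attention model of Maranzatto et al. (2026). Let $d\ge 2$ and $\mathsf P_x=I-xx^\top$. Tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$ evolve by

$$
\dot x_i(t)=f_i(t)+u_{x_i(t)}(t), \tag{FSA}
$$

where the self-attention and feed-forward terms are

$$
f_i=\mathsf P_{x_i}\frac{\sum_{j=1}^n e^{\beta\langle x_i,Ax_j\rangle}Vx_j}{\sum_{j=1}^n e^{\beta\langle x_i,Ax_j\rangle}},
\qquad
u_x(t)=\mathsf P_x\sum_{m=1}^{\ell}w_m(t)\,\sigma\big(a_m(t)x+b_m(t)\big).
$$

Here $A,V,w_m,a_m\in\mathbb R^{d\times d}$, $b_m\in\mathbb R^d$, $\beta\in\mathbb R$, and $\sigma$ acts on each coordinate. The layer has *one neuron* if $\ell=1$. Given a target $x_0\in\mathbb S^{d-1}$, write

$$
r(x)=\tfrac12\|x-x_0\|^2=1-\langle x,x_0\rangle,
\qquad
B_\epsilon(x_0)=\{x\in\mathbb S^{d-1}:r(x)\le\epsilon\}.
$$

Thus $0\le r\le2$, with $r=2$ only at $-x_0$.

Several earlier works include a feed-forward term. Álvarez-López et al. (2026) study its effect on stationary states. Geshkovski et al. (2024) interpolate between measures by controlling both the attention and the feed-forward parameters. The closest work is Maranzatto et al. (2026), who leave attention uncontrolled and adapt a method from opinion dynamics (Caponigro et al., 2015). Theirs is the only earlier proof we know of the following result.

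**Theorem 1.1** (Maranzatto et al., 2026, Theorem 1.1). *Fix $x_0\in\mathbb S^{d-1}$.*

*(i) For every $\epsilon>0$ and all $A,V$, there is a one-neuron layer such that, from almost every initial configuration, the solution of (FSA) satisfies*

$$
x_i(t)\in B_\epsilon(x_0)\qquad\text{for all } i \text{ and all } t\ge t_0,
$$

*for some finite $t_0$. The field $u_x(t)$ of this layer is continuous on $\mathbb S^{d-1}\setminus\{-x_0\}$, and*

$$
\inf\big\{\|u_x(t)\|:\ t\ge0,\ x\notin B_\epsilon(x_0)\cup\{-x_0\}\big\}>\|V\|_{\mathrm{op}}.
$$

*(ii) There are matrices $A$ and $V\neq0$ such that, for any feed-forward layer with $\sup_{x,t}\|u_x(t)\|<\|V\|_{\mathrm{op}}$, no solution of (FSA) has $x_i(t)\to x_0$ for all $i$.*

The original proof of (i) uses a piecewise activation, depending on $\epsilon$, to realize the maximizer of a constrained optimization problem. This leads to a nonlinear inequality $\dot r\le-c\sqrt{r(2-r)}$ outside the cap $B_\epsilon(x_0)$. A monotonicity argument bounds one factor by its initial value, the remaining square-root inequality is integrated, and an invariance argument keeps the tokens in the cap.

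We choose a different control, for which the equation for $r$ is linear both inside and outside the cap. The identity $1-s^2=(1-s)(1+s)$ and an integrating factor then replace all of these steps. We retain from the original proof the rank-one weights, the function $r$ and the bound on attention. For (ii) we use the same obstruction, a nonzero tangential drift at the target, and only shorten the argument.

Our field is unbounded near $-x_0$, which the theorem permits. The original field has the additional feature that its maximum amplitude can be any $k>\|V\|_{\mathrm{op}}$. Remark 3.1 recovers this feature by truncation.

## 2 A Linearizing Choice of the Feed-Forward Layer

We regard attention as a bounded disturbance and seek a feedback under which $r$ would decay at a constant exponential rate without it. This is the viewpoint of input-to-state stability (Sontag, 1989).

Let $e_1$ be the first coordinate vector. For a gain $\lambda>0$, take one neuron with the time-independent parameters

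$$
a=e_1x_0^\top,\qquad b=0,\qquad w=\lambda x_0e_1^\top,\qquad \sigma(s)=\frac1{1+s},
$$

and set $\sigma(-1)=0$. On $\mathbb S^{d-1}\setminus\{-x_0\}$ these parameters give the smooth field

$$
u_x=\lambda\,\frac{\mathsf P_xx_0}{1+\langle x,x_0\rangle}. \tag{2.1}
$$

Since $\langle\mathsf P_xx_0,x_0\rangle=1-\langle x,x_0\rangle^2$, the denominator cancels when we pair with $x_0$:

$$
\langle u_x,x_0\rangle=\lambda\,r(x). \tag{2.2}
$$

Feedback of this kind is known in spacecraft control. At angle $\theta$ from the target, (2.1) has length $\lambda\tan(\theta/2)$. On $\mathbb S^2$ it therefore corresponds to linear feedback in the stereographic coordinate, as used for spin-axis stabilization by Tsiotras and Longuski (1994). The proof below does not rely on any result from these works.

## 3 Proof of Theorem 1.1

**Steering with one neuron.** Decreasing $\epsilon$ only strengthens (i), so assume $\epsilon<2$. Use the field (2.1) with $\lambda>2\|V\|_{\mathrm{op}}/\epsilon$. It is continuous away from $-x_0$. For $x\notin B_\epsilon(x_0)\cup\{-x_0\}$, identity (2.2) gives the required uniform bound

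$$
\|u_x\|\ge\langle u_x,x_0\rangle\ge\lambda\epsilon>\|V\|_{\mathrm{op}}.
$$

The set $\Omega=(\mathbb S^{d-1}\setminus\{-x_0\})^n$ has full measure, and (FSA) is smooth on it. Start at any point of $\Omega$, take the maximal solution in $\Omega$, and put $r_i=r(x_i)$. The vector $f_i$ is an orthogonal projection of a convex combination of the $Vx_j$, so $\|f_i\|\le\|V\|_{\mathrm{op}}<\lambda\epsilon/2$. By (2.2),

$$
\dot r_i=-\lambda r_i-\langle f_i,x_0\rangle\le-\lambda\Big(r_i-\frac\epsilon2\Big).
$$

Hence $e^{\lambda t}(r_i-\epsilon/2)$ is non-increasing, which gives

$$
r_i(t)\le e^{-\lambda t}\,r_i(0)+(1-e^{-\lambda t})\,\frac\epsilon2. \tag{3.1}
$$

The right side is at most $\max\{r_i(0),\epsilon/2\}<2$. The solution therefore stays in a compact subset of $\Omega$ and exists for all $t\ge0$. The right side is also at most $2e^{-\lambda t}+\epsilon/2$, so

$$
r_i(t)\le\epsilon\qquad\text{for all } i \text{ and all } t\ge t_0:=\lambda^{-1}\log(4/\epsilon).
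$$

**Failure of weak controls.** Take any $A$, and let $V=yx_0^\top$ for a unit vector $y\perp x_0$. Then $\|V\|_{\mathrm{op}}=1$. For any layer and any solution, integrating (FSA) over $[t,t+1]$ gives

$$
\Big\|x_1(t+1)-x_1(t)-\int_t^{t+1}f_1(\tau)\,d\tau\Big\|\le\sup_{x,\tau}\|u_x(\tau)\|. \tag{3.2}
$$

If all tokens converge to $x_0$, then $f_1\to\mathsf P_{x_0}Vx_0=y$ by continuity, and the left side tends to $\|y\|=1$. Thus $\sup_{x,\tau}\|u_x(\tau)\|\ge\|V\|_{\mathrm{op}}$. $\qquad\blacksquare$

**Remark 3.1.** For any $k>\|V\|_{\mathrm{op}}$, part (i) also holds with the extra requirement $\sup_x\|u_x\|\le k$. Assume $\epsilon<2$, take $\lambda\ge k/\epsilon$, and replace $\sigma(s)$ on $(-1,1)$ by

$$
\min\Big\{\sigma(s),\ \frac{k}{\lambda\sqrt{1-s^2}}\Big\}.
$$

This replaces $u_x$ by $k\,u_x/\max\{k,\|u_x\|\}$, which is locally Lipschitz away from $-x_0$. Where $\epsilon\le r(x)<2$, identity (2.2) gives $\|u_x\|\ge k$. There the new field equals $k\nu_x$, where $\nu_x=\mathsf P_xx_0/\|\mathsf P_xx_0\|$, and so agrees with that of Maranzatto et al. (2026).

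As in Bullo et al. (1995), measure progress by the geodesic distance $\theta_i=\arccos\langle x_i,x_0\rangle$. Put $\theta_\epsilon=\arccos(1-\epsilon)$. Whenever $\theta_\epsilon\le\theta_i<\pi$,

$$
\dot\theta_i=-\langle\dot x_i,\nu_{x_i}\rangle\le\|V\|_{\mathrm{op}}-k<0.
$$

So a token not starting at $-x_0$ stays away from that point, enters the cap by time $\pi/(k-\|V\|_{\mathrm{op}})$, and cannot leave it.

**Remark 3.2.** For arbitrary $A$ and $V$, estimate (3.2) shows that convergence of all tokens to $x_0$ requires $\sup_{x,t}\|u_x(t)\|\ge\|\mathsf P_{x_0}Vx_0\|$. In even dimension, any skew-symmetric orthogonal $V$ therefore satisfies (ii) for all targets at once. This includes the example of Maranzatto et al. (2026). In odd dimension the matrix in (ii) must depend on the target: every $V$ has a real unit eigenvector $x_0$, and $x_i\equiv x_0$ then solves (FSA) with $u=0$.

**Remark 3.3.** The only estimate on attention used for (3.1) is the bound on $\|f_i\|$. Part (i) thus extends to causal masks, and to a sum of heads with continuous time-dependent matrices $A^h(t),V^h(t)$. In the latter case, replace $\|V\|_{\mathrm{op}}$ by $\sup_t\sum_h\|V^h(t)\|_{\mathrm{op}}$, assumed finite.

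## 4 Conclusion

We have reduced the steering theorem to the identity $\langle u_x,x_0\rangle=\lambda r(x)$. It supplies both the lower bound on the field and a linear equation for each token's squared distance to the target. The resulting time $\lambda^{-1}\log(4/\epsilon)$ does not depend on $n$, $d$, $A$, $\beta$ or the initial configuration in $\Omega$. Because the argument treats attention as a worst-case disturbance, it does not address the question of Maranzatto et al. (2026) of when weaker controls suffice.

## References

- A. Álvarez-López, B. Geshkovski and D. Ruiz-Balet (2026). Perceptrons and localization of attention's mean-field landscape. arXiv:2601.21366.
- F. Bullo, R. M. Murray and A. Sarti (1995). Control on the sphere and reduced attitude stabilization. *IFAC Symposium on Nonlinear Control Systems Design*.
- M. Caponigro, A. C. Lai and B. Piccoli (2015). A nonlinear model of opinion formation on the sphere. *Discrete and Continuous Dynamical Systems* 35(9), 4241–4268.
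- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet (2025). A mathematical perspective on Transformers. *Bulletin of the American Mathematical Society* 62.
- B. Geshkovski, P. Rigollet and D. Ruiz-Balet (2024). Measure-to-measure interpolation using Transformers. arXiv:2411.04551.
- T. J. Maranzatto, S. Akkoc and S. Ulukus (2026). The role of feed-forward layers in transformer dynamics. arXiv:2609.36230.
- E. D. Sontag (1989). Smooth stabilization implies coprime factorization. *IEEE Transactions on Automatic Control* 34(4), 435–443.
- P. Tsiotras and J. M. Longuski (1994). Spin-axis stabilization of symmetric spacecraft with two control torques. *Systems & Control Letters* 23, 395–402.
- A. Vaswani et al. (2017). Attention is all you need. *Advances in Neural Information Processing Systems* 30.
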